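# The Price of a Learned Activation in Autoencoder Matrix Completion: Sharp Rates and a Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron-enhanced autoencoder matrix completion (AEMC-NE) passes every output of an autoencoder through one shared element-wise network and trains both networks with weight decay. This paper asks what the shared network costs when both weight decay parameters are tuned perfectly. Suppose the two ReLU networks have $L$ and $K$ layers, the data matrix is noisy, has rank $r$ and many columns, and $s$ entries per column are observed on average. We prove that, for hidden widths at least $s$, the worst-case error of the best-tuned global solutions on the missing entries is
$$\Theta\big((r/s)^{L/(L+K)}\big).$$
Thus the plain autoencoder ($K=0$) is minimax optimal without a bottleneck, and every element-wise layer lowers the exponent. Normalizing the element-wise layers instead of penalizing them restores the rate $r/s$. We also give a nonlinear model on which the normalized method needs only $s\gg r$, whereas wide plain autoencoders of any fixed depth fail for every $s$ polynomial in $r$.

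## 1 Introduction

Matrix completion aims to predict the missing entries of a partially observed matrix. Convex methods achieve nearly optimal error on noisy low-rank matrices (Koltchinskii et al., 2011). In collaborative filtering, a popular alternative is to fill the missing entries with zeros and train an autoencoder to reproduce the observed ones (Sedhain et al., 2015). We call this method AEMC. Fan et al. (2024) proposed AEMC-NE, in which a small network shared by all outputs learns the output activation. They argued that this network adds little complexity and is therefore preferable to extra dense layers.

It is worth noting that these autoencoders receive their training targets as input, so they can lower the training error by copying (Steck, 2020). They are also wide. On Douban and Flixster, Fan et al. (2024) used 500 hidden units for about 46 and 9 ratings per column. Weight decay must then make copying expensive while leaving the signal affordable.

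The element-wise network changes this balance, because it amplifies all outputs at once and pays for its weights only once. It has its own regularization parameter, so one may hope to tune the effect away. This leads to our question: *with the best choice of both parameters, is AEMC-NE at least as accurate as the AEMC that it contains?*

**Contribution.** We show that the answer is no, and we determine the loss up to constant factors. Specifically, we prove an oracle inequality for the trained networks and a matching lower bound that holds simultaneously for all regularization parameters. As a special case, AEMC is minimax optimal on low-rank data. We then present a normalized AEMC-NE that keeps the optimal rate. Further, we prove that a learned activation can give a superpolynomial advantage over dense layers.

## 2 AEMC-NE and its normalization

Suppose the column pairs $(x_j,y_j)$ of $X,Y\in[0,1]^{m\times n}$ are independent copies of a pair $(x,y)$. Given $x$, the coordinates of $y$ are independent and $\mathbb E[y\mid x]=x$. The noise level is $\nu=\mathbb E\|y-x\|^2/m$. Each entry of $Y$ is observed independently with probability $\zeta$, and $S$ denotes the observed set. A column has mask $b\in\{0,1\}^m$ and zero-filled version $\tilde y=b\odot y$. We write $s=\zeta m$ and assume $1\le s\le m/2$.

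A network is $f=h_\Theta\circ g_W$, where
$$g_W(\tilde y)=W_L\sigma(\cdots\sigma(W_1\tilde y)\cdots),\qquad h_\Theta(t)=\Theta_K\sigma(\cdots\sigma(\Theta_1t)\cdots).$$
Here $\sigma$ is ReLU, $L\ge2$, and $h_\Theta:\mathbb R\to\mathbb R$ acts on each coordinate. Every layer has an unpenalized bias, which is not displayed. For $K=0$, $h_\Theta$ is the identity and we obtain AEMC. "Widths" always refers to the hidden layers of $g_W$.

Up to the scale of its parameters, the objective of Fan et al. (2024) is $J=\mathcal L_S+R$, where
$$\mathcal L_S(f)=\frac1{ns}\sum_{(i,j)\in S}\big(Y_{ij}-f_i(\tilde y_j)\big)^2,\qquad R(f)=\lambda_W\sum_{l=1}^L\|W_l\|_F^2+\lambda_\Theta\sum_{l=1}^K\|\Theta_l\|_F^2.\tag{1}$$
We also propose *normalized AEMC-NE*, which uses the same $\mathcal L_S$ with
$$R(f)=\lambda_W\sum_{l=1}^L\|W_l\|_F^2\quad\text{subject to}\quad\|\Theta_l\|_F\le1\ \text{ for all } l.\tag{2}$$
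A *solution* is any feasible network with $J\le\inf J+1/s$. This includes all global minimizers.

Let $\bar f$ be $f$ clipped to $[0,1]$. The recovery error is
$$\mathcal E_{S^c}(f)=\frac1{n(m-s)}\sum_{(i,j)\notin S}\big(X_{ij}-\bar f_i(\tilde y_j)\big)^2.$$
We write $\mathcal L(f)$ and $\mathcal E(f)$ for the expectations of $\mathcal L_S(f)$ and $\mathcal E_{S^c}(f)$ with $f$ held fixed.

**Effective dimension.** Let $\Lambda=\prod_l\|\Theta_l\|_F$, which bounds the Lipschitz constant of $h_\Theta$. Define
$$D(f)=\Big(\zeta\Lambda\prod_{l=1}^L\|W_l\|_F\Big)^{2/L}.$$
Suppose the widths are at least $d$, and an affine map has matrix $U\Sigma V^\top$ of rank $d$ and spectral norm at most $1/\zeta$. Take $W_1=\Sigma V^\top$, $W_L=U$, identity matrices in between, and biases that keep the units active. Then $g_W$ realizes this map on $[0,1]^m$, and
$$D(f)\le\Lambda^{2/L}d.\tag{3}$$
A chain of unit weights gives a nondecreasing $h_\Theta$ with $\Lambda=1$ that is the identity on $[0,\infty)$.

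Let $N=L+K$. Multiplying the $l$-th of the $N$ weight matrices by $t_l>0$, and its bias by $t_1\cdots t_l$, multiplies $f$ by $t_1\cdots t_N$. The usual AM–GM argument (Neyshabur et al., 2015) gives
$$R(f)\ge\lambda\,(D(f)/s)^\alpha,\tag{4}$$
and the right side is the infimum of $R$ over feasible rescalings that preserve $f$. The parameters are
$$\alpha=\frac LN,\quad\lambda=N\big(\lambda_W^L\lambda_\Theta^Ks^L\zeta^{-2}\big)^{1/N}\ \text{ for (1)};\qquad\alpha=1,\quad\lambda=L\lambda_Ws\,\zeta^{-2/L}\ \text{ for (2)}.$$
In particular, (1) and (2) range over the same functions.

## 3 Theoretical guarantee

Throughout, $c,C,c_i,C_i$ are positive constants depending only on $L$ and $K$. Let $\omega\ge m$ be the number of parameters. We assume $n\ge3$ and
$$n/\ln n\ge C_1s^2\omega\tag{5}$$
for a sufficiently large $C_1$. When $s$ and all hidden layer sizes are polylogarithmic in $m$, this allows $n=\tilde O(m)$.

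**Theorem 3.1.** *There is a constant $C_2$ such that, for every data distribution and every $\lambda\ge C_2$, any measurably chosen solution $\hat f$ of (1) or (2) satisfies*
$$\mathbb E\,\mathcal E_{S^c}(\hat f)\le4\inf_f\Big\{\mathcal L(f)-\nu+\lambda\big(D(f)/s\big)^\alpha\Big\}+\frac Cs.$$

### 3.1 Linear response

Let $\mathcal P_r$ be the set of distributions under which $x$ lies in an affine subspace of dimension at most $r$. No incoherence or condition number assumption is made.

**Theorem 3.2.** *Let $1\le r\le s$ and consider (1) or (2).*

1. *Suppose the widths are at least $r$ and $\lambda=C_2$. Then $\mathbb E\,\mathcal E_{S^c}(\hat f)\le C(r/s)^\alpha$ for every distribution in $\mathcal P_r$.*
2. *Suppose the widths are at least $s$. For some distribution in $\mathcal P_r$, with probability at least $0.9$, all solutions for all $\lambda_W,\lambda_\Theta>0$ satisfy $\mathcal E_{S^c}(\hat f)\ge c(r/s)^\alpha$.*
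3. *Suppose the widths are at least $s$ and $\alpha<1$. For some distribution in $\mathcal P_r$ whose $r$ factors all have constant amplitude, the statement in part 2 holds with the bound $c(r/s)^{2\alpha}-2/s$.*
4. *For some distribution in $\mathcal P_r$, every estimator has expected recovery error at least $cr/s$.*

The mechanism can be read from (4). Copying has effective dimension about $s$, so it costs about $\lambda$ and gains a constant. Preventing it requires $\lambda\gtrsim1$. A rank-$r$ signal then costs at least a multiple of $(r/s)^\alpha$, and weaker signals are given up. The proof must also exclude every nonlinear network that copies the observed entries and still predicts the missing ones well. Lemma B.3 does this.

Theorem 3.2 has the following consequences.

**A. Weight decay alone makes AEMC optimal.**
For $K=0$ the rate is the minimax rate $r/s$, at any fixed depth. No bottleneck, dropout or masking of the target is needed, and the choice of $\lambda$ does not use $r$.

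**B. Every penalized element-wise layer lowers the exponent.**
To guarantee error $\delta$, AEMC-NE needs $s\asymp r\delta^{-1-K/L}$ instead of $s\asymp r/\delta$. For $L=K=2$, the depths used in the rating experiments of Fan et al. (2024), the rate is $\sqrt{r/s}$. Even one shared scalar gain ($K=1$) changes the exponent, while extra dense layers do not. By part 3, the loss persists for strong signals when $K>L$.

**C. Normalization removes the loss.**
The parameter $\lambda_\Theta$ enters (4) only through $\lambda$, so tuning cannot change $\alpha$. Model (2) has one hyperparameter fewer and attains $r/s$ for every $K$.

### 3.2 Nonlinear response

One may now ask whether the element-wise network should simply be dropped. Let $m=2^r$, index the rows by $a\in\{\pm1\}^r$, and let $z$ be uniform on $\{\pm1\}^r$. Consider binary $y$ with
$$x_a=\frac12+\frac1{20}\,\phi\Big(\frac{\langle a,z\rangle}{\sqrt r}\Big),\qquad\phi(t)=\max\{-1,\min\{1,t\}\}.\tag{6}$$
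This is a rank-$r$ matrix seen through a saturating response.

**Theorem 3.3.** *Fix $\beta>1$ and consider (6) with $r\le s\le r^\beta$.*

1. *Suppose $K\ge2$, the first layer of $h_\Theta$ has at least two units, the widths are at least $r$, and $\lambda=C_2$. Then $\mathbb E\,\mathcal E_{S^c}(\hat f)\le C(r/s)^\alpha$.*
2. *Suppose $K=0$, the widths are at least $s$, and $n/\ln n\ge C_1s^{8L}\omega$. There are $c_*,r_*>0$, depending only on $L$ and $\beta$, such that for $r\ge r_*$, with probability at least $0.9$, all solutions for all $\lambda_W>0$ satisfy $\mathcal E_{S^c}(\hat f)\ge c_*$.*

A sufficiently wide AEMC with extra dense layers can represent the good predictor of part 1. Part 2 shows that weight decay never selects it. Among the three methods, only (2) is guaranteed error $O(r/s)$ both on $\mathcal P_r$ and on (6).

## 4 Connection with previous work

Fan et al. (2024) state a bound on the gap between test and training errors in their Theorem 3.1. We cannot use it, because its proof treats the hypothesis set as fixed although the input depends on $S$. For example, let all rows of $X=Y$ consist of ones except for a zero last row, and let the network copy the first $m-1$ inputs. The gap then tends to $1-1/m$ as $n\to\infty$, while the stated bound tends to zero. Lemma A.2 accounts for this dependence.

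The closest later work is that of Ledent & Alves (2024). They prove that one trainable entrywise function adds only negligible terms to the sample complexity of norm-constrained deep matrix factorization. That model does not read the observations as input. Our result for (2) agrees with their message, and Theorem 3.2 shows that it does not extend to the penalized autoencoder (1). Unknown monotone links were studied earlier by Ganti et al. (2015).

Heckel et al. (2018) obtain optimal denoising rates from an explicit bottleneck. Cui & Zdeborová (2023) and Lee et al. (2026) analyze denoising autoencoders trained on clean targets, the latter with a learnable latent activation. To our knowledge, Theorem 3.2 gives the first minimax recovery guarantee for wide nonlinear autoencoders trained on their own incomplete input.

The link between weight decay, depth and rank is known (Dai et al., 2021; Jacot, 2023; Ledent et al., 2025). So are the discontinuous transitions that weight decay causes in deep linear networks (Ziyin & Ueda, 2023; Ladewig et al., 2026). We determine the statistical price of such a concave penalty over all nonlinear networks of the given architecture.

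Our tools include the multiplicativity of entropy numbers (Carl & Stephani, 1990), offset symmetrization (Liang et al., 2015), and an inequality of Vitale (1996). Combining the last with a covering follows Mourtada (2023).

## 5 Conclusion

This paper showed that a penalized element-wise network changes the optimal rate $r/s$ into $(r/s)^{L/(L+K)}$, and that normalization keeps its benefit without this cost.

The results concern near-global minimizers of ReLU networks under (5). They do not cover early stopping, recalibration after training, or the nearly square benchmark matrices, and we report no experiments. The lower bounds use binary data, for which an observed zero and a missing entry give the same input. Whether (5) can be weakened to $n\gtrsim m$ remains open.

## A Proof for Theorem 3.1

We begin with three lemmas. All lemmas are proved in Appendix D.

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that the following holds for all $k>0$ and $1\le l\le L$. If $W_1\tilde y$ ranges over a ball of radius $\rho_0$, then the output of layer $l$ lies in a union of at most $e^{(l-1)k}$ balls of radius $\rho_0\prod_{j=2}^l(C_0\|W_j\|_F/\sqrt k)$.*

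The next lemma limits what a network of any width can gain by copying.

**Lemma A.2.** *Every network satisfies $\frac14\mathcal E(f)\le\mathcal L(\bar f)-\nu+C_2(1+D(f))/s$, where $C_2\ge1$.*

**Lemma A.3.** *Let $\varphi:[0,1]^3\to[-1,1]$ be 2-Lipschitz in its first argument. Let the weights be either $\pi_{ij}=b_{ij}/s$ or $\pi_{ij}=(1-b_{ij})/(m-s)$. Put $T(f)=\frac1n\sum_{i,j}\pi_{ij}\varphi(\bar f_i(\tilde y_j),X_{ij},Y_{ij})$. Then*
$$\mathbb E\sup_f|T(f)-\mathbb ET(f)|\le C\sqrt{\omega\ln n/n}.$$

*Proof of Theorem 3.1.* Let $u=D(\hat f)/s$. We have
$$\tfrac14\mathcal E(\hat f)\le\mathcal L(\bar{\hat f})-\nu+R(\hat f)+C_2/s.$$
For $u\le1$, this follows from Lemma A.2 and $C_2u\le\lambda u^\alpha\le R(\hat f)$. For $u>1$, it follows from $R(\hat f)\ge1$, $\mathcal E\le1$ and $\nu\le1/4$.

Let $Z=\sup_f|\mathcal L_S(\bar f)-\mathcal L(\bar f)|+\sup_f|\mathcal E_{S^c}(f)-\mathcal E(f)|$. Lemma A.3 and (5) give $\mathbb EZ\le C/s$. Clipping does not increase $\mathcal L_S$. Comparing $\hat f$ with the rescalings of any fixed $f$, we get
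$$\tfrac14\mathcal E_{S^c}(\hat f)\le J(\hat f)-\nu+Z+C_2/s\le\mathcal L_S(f)-\nu+\lambda(D(f)/s)^\alpha+Z+C/s.$$
Taking expectations finishes the proof. $\square$

## B Proof for Theorem 3.2

**Lemma B.1.** *Suppose $x=h_\Theta(\mu+\Pi x)$ almost surely, where $\mu$ is a fixed vector, $\Pi$ is an orthogonal projection of rank at most $r$, and $h_\Theta$ is nondecreasing with $\Lambda\ge1$. If the widths are at least $r$, some network has $D(f)\le\Lambda^{2/L}r$ and $\mathcal L(f)-\nu\le3\Lambda^2r/s$.*

For $\theta\le1/20$, call a distribution *$\theta$-binary* if $y_i\in\{0,1\}$, $\mathbb Ex_i=1/2$ and $|x_i-1/2|\le\theta$ for all $i$. Then $\nu=\frac1m\sum_i\mathbb Ex_i(1-x_i)\ge1/4-\theta^2$.

**Lemma B.2.** *For a $\theta$-binary distribution and widths at least $s$, there is a fixed network $f^\circ$ with $D(f^\circ)\le2s$, $\mathcal L(f^\circ)\le\nu-0.011$ and $\operatorname{Var}\mathcal L_S(f^\circ)\le Cm/n$.*

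Write $\hat{\mathbb E}=\frac1{ns}\sum_{(i,j)\in S}$, and abbreviate $X_{ij},Y_{ij},f_i(\tilde y_j)$ by $x,y,f$ under this sign. Let $\Omega$ be the event on which the quantities
$$\mathcal E_{S^c}(f),\quad\mathcal L_S(\bar f),\quad\hat{\mathbb E}(1-y)(\bar f-x)^2,\quad\hat{\mathbb E}(\bar f-\tfrac12)^2,\quad\hat{\mathbb E}(1-y)x,\quad\hat{\mathbb E}1,\quad\mathcal L_S(f^\circ)$$
are all within $\varepsilon=C\sqrt{\omega\ln n/n}$ of their means, for all $f$. Lemmas A.3 and B.2 and Markov's inequality give $\mathbb P(\Omega)\ge0.9$.

By (5), we may assume $\varepsilon\le1/s$. Increasing $C_1$ makes $s\varepsilon$ as small as we wish and does not affect the other constants.

The next lemma shows that a solution can predict well only if its training error, plus a share of its penalty, equals the noise level approximately.

**Lemma B.3.** *Consider a $\theta$-binary distribution and widths at least $s$. On $\Omega$, let $f$ be any solution of (1), and put $\Delta=\sqrt{\mathcal E(f)+1/s}$. Then $J(f)\le\min\{2,\frac14+\frac2s\}$, $\hat{\mathbb E}f^2\le8$, and*
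$$|\mathcal L_S(f)+R(f)/N-\nu|\le C\Delta.\tag{7}$$
*Moreover, $R(f)\le2\theta^2+C\Delta$, and $\Delta<c_1$ implies $\lambda\ge\lambda_0:=1/2000$.*

We use the following *block model*. Split the rows into $r$ nearly equal blocks, each of size at most $2m/r$. On block $q$, set $x_i=\frac12+\sqrt v\,z_q$, where $z$ is uniform on $\{\pm1\}^r$ and $v\le1/400$. With binary $y$, this distribution is $\sqrt v$-binary and belongs to $\mathcal P_r$.

**Lemma B.4.** *Consider the block model.*

*(a) If $v\le r/s$, every estimator has expected recovery error at least $c_2v$. In particular, $\mathcal E(f)\ge c_2v$ for all $f$.*

*(b) If $v\ge r/s$ and $D(f)\le c_3r$, then $\mathcal E(f)\ge v/32$.*

*Proof of Theorem 3.2.* Part 1 follows from Theorem 3.1 and Lemma B.1 with $\Lambda=1$. Lemma B.4(a) with $v=r/(400s)$ gives part 4. On $\Omega$, it also gives part 2 for $\alpha=1$.

Now let $\alpha<1$, and let $\kappa\le1/400$ be a small constant. The constants in the next two paragraphs do not depend on $\kappa$.

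Work on $\Omega$ in the block model with $r/s\le v\le\kappa$. Suppose a solution $f$ has $\mathcal E(f)<v/32$, and put $u=D(f)/s$. Then $\Delta\le\sqrt{2\kappa}<c_1$, so Lemma B.3 and (4) give
$$\lambda_0u^\alpha\le R(f)\le C\sqrt\kappa.$$
Since $\alpha<1$, a sufficiently small $\kappa$ ensures $C_2u\le\lambda_0u^\alpha/(2N)$. Lemma A.2 then yields
$$\mathcal L_S(f)\ge\mathcal L(\bar f)-\varepsilon\ge\nu-R(f)/(2N)-C/s.\tag{8}$$

Combining (8) with $J(f)\le\nu+v+2/s$ and $1/s\le v$ gives $R(f)\le Cv$. Combining (8) with (7) gives $R(f)\le C\Delta$. On the other hand, Lemma B.4(b) gives $u>c_3r/s$. Hence
$$c_4(r/s)^\alpha\le\min\{v,\Delta\}.\tag{9}$$

Fix such a $\kappa$ with $\kappa<c_4$. For part 2, take $v=\kappa(r/s)^\alpha$. If $v\le r/s$, apply Lemma B.4(a). Otherwise (9) is impossible, so every solution has $\mathcal E(f)\ge v/32$. In both cases $\mathcal E_{S^c}(f)\ge cv-\varepsilon\ge cv/2$ for large $C_1$, because $v\ge\kappa/s$.

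For part 3, take $v=\kappa$. Either $\mathcal E(f)\ge c\kappa$, or (9) gives $\mathcal E(f)\ge c_4^2(r/s)^{2\alpha}-1/s$. Subtracting $\varepsilon\le1/s$ finishes the proof. $\square$

## C Proof for Theorem 3.3

*Proof.* Let $T_a=\langle a,z\rangle/\sqrt r$. In this proof, $\mathbb E$ also averages over a uniform row $a$.

**Part 1.** Let $\Pi$ project onto the $r$ functions $a\mapsto a_l$. Then $(\Pi x)_a=\eta T_a/20$, where $\eta=\mathbb ET_a\phi(T_a)$. Since $t\phi(t)\ge|t|-1/4$ and $\mathbb E|T_a|\ge(\mathbb ET_a^4)^{-1/2}\ge1/\sqrt3$, we have $1/4\le\eta\le1$. Thus $x=h(\Pi x)$ for
$$h(t)=\tfrac9{20}+\eta^{-1}\big[\sigma(t+\eta/20)-\sigma(t-\eta/20)\big].$$
This is a nondecreasing element-wise network with $\Lambda=2/\eta\le8$. Further layers can have unit weights. Lemma B.1 and Theorem 3.1 give the bound.

**Part 2.** If the claim fails, there is a sequence with $r\to\infty$ of data sets in $\Omega$ and solutions $f$ with $\mathcal E(f)\to0$. Lemma B.3 eventually gives $\lambda\ge\lambda_0$, and hence $D:=D(f)\le Cs$. Since $\zeta\to0$ and $x_a\in[0.45,0.55]$, we have $f_a-x_a\to0$ in probability.

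*Step 1: the signal has a high-degree component.* Put
$$w_a=\binom rk^{-1/2}\sum_{|I|=k}\prod_{l\in I}a_lz_l=Q_k(T_a).$$
The Krawtchouk polynomials $Q_k$ satisfy $Q_0=1$, $Q_1(t)=t$ and
$$tQ_k=\sqrt{(k+1)(1-k/r)}\,Q_{k+1}+\sqrt{k(1-(k-1)/r)}\,Q_{k-1}.$$
Their coefficients therefore converge to those of the normalized Hermite polynomials. The moments of $T_a$ are bounded in $r$, so $\mathbb Ew_a^4$ is bounded and $\mathbb Ew_a\phi(T_a)$ tends to the $k$-th Hermite coefficient of $\phi$.

As $\phi$ is not a polynomial, we can fix $k>\beta L$ with $\lim\mathbb Ew_ax_a\ne0$. By orthogonality of characters, $w$ has mean zero in each row and $\|\operatorname{Cov}w\|_2=m/\binom rk$.

*Step 2: the network misses this component.* We have $\|\operatorname{Cov}\tilde y\|_2\le\zeta+\zeta^2m\le2\zeta^2m$. So the last hidden layer $F$ satisfies
$$\mathbb E\|F(\tilde y)-F(\mathbb E\tilde y)\|^2\le2\zeta^2m\prod_{l<L}\|W_l\|_F^2.$$
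Let $\mu=f(\mathbb E\tilde y)$. Using Cauchy–Schwarz on $\langle W_L^\top w,F(\tilde y)-F(\mathbb E\tilde y)\rangle$ for the second bound, we get
$$\mathbb E(f_a-\mu_a)^2\le2D^L,\qquad|\mathbb Ew_af_a|\le\Big(2D^L\Big/\binom rk\Big)^{1/2}\to0.\tag{10}$$

*Step 3: rare large outputs do not matter.* Let $M=s^{2L}$, and let $t^M$ denote $t$ clipped to $[-M,M]$. Apply the definition of $\Omega$ to the network $\frac12+f/(2M)$. This gives
$$\mathbb E[(f_a^M)^2\mid b_a=1]\le8+4M^2\varepsilon\le C.$$
Since $1-x_a\ge1/3$, the law of $\tilde y$ is at most three times its law given $b_a=1$. Hence $\mathbb E(f_a^M)^2\le C$. The variable $w_a(f_a^M-x_a)$ is thus bounded in $L^{4/3}$ and tends to zero in probability, so its mean tends to zero.

By Chebyshev's inequality and (10), the event $\{\max(|f_a|,|\mu_a|)>M\}$ has probability at most $Cs^L/M^2$. The variable $(f_a-f_a^M)-(\mu_a-\mu_a^M)$ vanishes outside this event and is bounded in absolute value by $|f_a-\mu_a|$. Since $w$ has mean zero in each row, Hölder's inequality gives
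$$|\mathbb Ew_a(f_a-f_a^M)|=O\big(s^{L/2}(s^L/M^2)^{1/4}\big)\to0.$$
Together with (10), these estimates give $\mathbb Ew_ax_a\to0$, which contradicts Step 1. $\square$

## D Proof for lemmas

Below, $\gamma$ is a standard Gaussian vector and the $\epsilon_i$ are independent uniform signs.

### D.1 Proof for Lemma A.1

Sudakov's inequality states that the covering number $\mathcal N$ of a set $T$ at radius $\delta$ satisfies $\delta\sqrt{\ln\mathcal N}\le C_0\,\mathbb E\sup_{t\in T}\langle\gamma,t\rangle$. For the image under $W$ of a ball of radius $\rho$, the expectation is at most $\rho\|W\|_F$. This image is therefore covered by at most $e^k$ balls of radius $C_0\rho\|W\|_F/\sqrt k$. Biases and ReLU map each ball into a ball of the same radius. The lemma follows by induction on $l$. $\square$

### D.2 Proof for Lemma A.2

We use the inequality of Vitale (1996): for every bounded $T\subset\mathbb R^m$,
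$$\mathbb E\exp\sup_{t\in T}\big(\langle\gamma,t\rangle-\tfrac12\|t\|^2\big)\le\exp\Big(\mathbb E\sup_{t\in T}\langle\gamma,t\rangle\Big).\tag{11}$$

*Step 1: covering.* Condition on $x$ throughout. Put $D=D(f)$ and
$$k=1+C_0^2D,\qquad\rho_0=\sqrt\zeta\,\|W_1\|_F,\qquad\rho=\rho_0\prod_{l=2}^{L-1}\frac{C_0\|W_l\|_F}{\sqrt k}.$$
For each integer $p\ge1$, apply Lemma A.1 to the ball of radius $p\rho_0$ around $\zeta W_1x$. It gives at most $e^{(L-2)k}$ balls of radius $p\rho$ in the last hidden layer. Let $T_{p,a}\subset[0,1]^m$ be their images under the rest of $\bar f$. These sets do not depend on $(b,y)$.

Let $p_*$ be the least $p\ge1$ with $\|W_1(\tilde y-\zeta x)\|\le p\rho_0$. Then $\bar f(\tilde y)\in\bigcup_aT_{p_*,a}$. Also $\mathbb Ep_*^2\le4$, because $\mathbb E\|W_1(\tilde y-\zeta x)\|^2\le\rho_0^2$.

*Step 2: symmetrization.* For $t\in[0,1]^m$, put $e=t-x$ and $\xi=y-x$. Define
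$$\Psi(t)=\sum_ib_i\big[\xi_i^2-(y_i-t_i)^2\big],\qquad V(t)=\sum_ib_ie_i^2,\qquad G_i(t)=b_i\big(2\xi_ie_i-\tfrac34e_i^2\big).$$
Direct expansion gives
$$\Psi+\tfrac\zeta2\|e\|^2=\sum_i(G_i-\mathbb EG_i)-\tfrac14(V+\mathbb EV).$$
In the next display, the suprema run over all $p$, $a$ and $t\in T_{p,a}$. Introduce an independent copy of $(b,y)$, apply Jensen's inequality, and swap the two copies at random in each coordinate. Swapping preserves the sum of the two copies of $V$. Therefore
$$\Gamma:=\mathbb E\sup\Big[\Psi+\tfrac\zeta2\|e\|^2-32\pi kp^2\Big]\le2\,\mathbb E\sup\Big[\sum_i\epsilon_iG_i-\tfrac14V-16\pi kp^2\Big].$$
Each $G_i$ is $4b_i$-Lipschitz in $t_i$ and vanishes at $t_i=x_i$, so $V\ge\|G\|^2/16$. By Jensen's inequality, we may replace $\epsilon_i$ with $\sqrt{\pi/2}\,\gamma_i$. With $H=G/(16\sqrt{2\pi})$, we obtain
$$\Gamma\le32\pi\,\mathbb E\sup\big[\langle\gamma,H\rangle-\tfrac12\|H\|^2-kp^2\big].\tag{12}$$

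*Step 3: summing over the cover.* Fix $(b,y)$. Since $H_i$ is $b_i$-Lipschitz in $t_i$, the Sudakov–Fernique comparison gives
$$\mathbb E_\gamma\sup_{t\in T_{p,a}}\langle\gamma,H(t)\rangle\le pB,\qquad B=\Lambda\rho\,\|\operatorname{diag}(b)W_L\|_F.$$
We have $pB\le kp^2/2+B^2/(2k)$ and $\sum_{p\ge1}e^{-p^2/2}<1$. By Jensen's inequality and (11), the expectation over $\gamma$ in (12) is at most
$$\ln\sum_{p\ge1}e^{(L-2)k+pB-kp^2}\le(L-2)k+\frac{B^2}{2k}.$$
Moreover, $\mathbb EB^2=D^L(C_0^2/k)^{L-2}\le k^2$. Hence $\Gamma\le32\pi Lk$.

Finally, choose $p=p_*$ and $t=\bar f(\tilde y)$ in $\Gamma$, average over $x$, and divide by $s$. This gives
$$\nu-\mathcal L(\bar f)+\frac1{2m}\mathbb E\|\bar f(\tilde y)-x\|^2\le\frac{32\pi(L+4)k}s.$$
Since $s\le m/2$, we have $\mathcal E(f)\le\frac2m\mathbb E\|\bar f(\tilde y)-x\|^2$, and the lemma follows. $\square$

### D.3 Proof for Lemma A.3

Fix the data and recall that $m\le\omega\le n$. Computing all $f_i(\tilde y_j)$ involves at most $n^3$ ReLU evaluations. Once the signs in earlier layers are fixed, the preactivations of the next layer are polynomials of degree at most $N$ in the parameters.

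By the theorem of Warren (1968), at most $2n^3$ such polynomials have at most $(CNn^3)^\omega$ sign patterns. Apply this layer by layer, and finally to the polynomials $f_i(\tilde y_j)-l/n$ for $0\le l\le n$. It follows that the matrix $(\bar f_i(\tilde y_j))$, rounded down to multiples of $1/n$, takes at most $n^{C\omega}$ values.

The contribution of column $j$ to $nT(f)$ is bounded by $B_j=\sum_i\pi_{ij}$, and rounding changes it by at most $2B_j/n$. Also $\mathbb EB_j^2\le2$. Symmetrization over columns and the maximal inequality for finitely many Rademacher sums give the bound
$$\frac Cn\,\mathbb E\Big(\omega\ln n\sum_jB_j^2\Big)^{1/2}+\frac Cn\le C\sqrt{\omega\ln n/n}.\qquad\square$$

### D.4 Proof for Lemma B.1

For rows with $\Pi_{ii}\le\zeta$, let $g_i(\tilde y)=\mu_i+(\Pi\tilde y)_i/\zeta$. For the other rows, let $g_i$ be a constant with $h_\Theta(g_i)\in[0,1]$. Then (3) bounds $D$. There are at most $r/\zeta$ rows of the second kind, and they contribute at most $r/s$ to
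$$\mathcal L(f)-\nu=\frac1m\sum_i\mathbb E\big[(f_i-x_i)^2-2(y_i-x_i)(f_i-x_i)\mid b_i=1\big].$$

For a row of the first kind, $f_i$ is nondecreasing in $y_i$. Hence $(y_i-x_i)(f_i-x_i)$ has nonnegative conditional mean. Independence given $x$ yields
$$\mathbb E[(f_i-x_i)^2\mid b_i=1]\le\Lambda^2\Big(\sum_{l\ne i}\frac{\Pi_{il}^2}\zeta+\frac{\Pi_{ii}^2}{\zeta^2}\Big)\le\frac{2\Lambda^2\Pi_{ii}}\zeta.$$
Summing over $i$ finishes the proof. $\square$

### D.5 Proof for Lemma B.2

Split the rows into $\lceil s\rceil$ groups of size at most $2/\zeta$. For $i$ in a group $I$, set
$$f_i^\circ=\tfrac12+U/20,\qquad U=\sum_{l\in I}(\tilde y_l-\zeta/2).$$
This affine map has positive values, rank $\lceil s\rceil$ and spectral norm at most $1/\zeta$. So (3) gives $D(f^\circ)\le2s$.

Given $b_i=1$, write $U=y_i-\zeta/2+U'$. Then $\mathbb EU'=0$ and $\mathbb EU'^2\le|I|\zeta/2+(|I|\zeta\theta)^2\le1.01$. Thus $\mathbb EU^2\le4.1$. Also $\mathbb E(y_i-\frac12)U\ge\frac14-2\theta^2\ge0.245$. Therefore
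$$\mathcal L(f^\circ)\le0.25-0.0245+0.01025\le\nu-0.011.$$

Finally, $|y_i-f_i^\circ|\le1+\sum_{l\in I\setminus\{i\}}b_l$, which is independent of $b_i$ and has bounded fourth moment. The column loss $\frac1s\sum_ib_i(y_i-f_i^\circ)^2$ thus has $L^2$ norm at most $C/\sqrt\zeta\le C\sqrt m$. This gives the variance bound. $\square$

### D.6 Proof for Lemma B.3

The constant network $1/2$ has no penalty and has loss $\frac14\hat{\mathbb E}1$. This gives the bound on $J(f)$. It follows that $\hat{\mathbb E}f^2\le2\hat{\mathbb E}1+2\mathcal L_S(f)\le8$.

For $|t|\le1$ and $t'\in\mathbb R$, the function $(1+t)f+t'$ is a network with penalty $(1+t)^{2/N}R\le(1+2t/N)R$. Since $f$ is a solution,
$$-1/s\le-2\hat{\mathbb E}(y-f)(tf+t')+\hat{\mathbb E}(tf+t')^2+2tR/N.$$
Taking $(t,t')=(0,\pm s^{-1/2})$ and $(\pm s^{-1/2},0)$, we get
$$|\hat{\mathbb E}(y-f)|+|\hat{\mathbb E}(y-f)f-R/N|\le C/\sqrt s.$$
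Because $y^2=y$, we have the identity
$$(y-f)^2+(y-f)f=(y-f)+(1-y)f.$$
Hence
$$|\mathcal L_S(f)+R/N-\hat{\mathbb E}(1-y)f|\le C/\sqrt s.\tag{13}$$

If $f\notin[0,1]$, then $|\bar f-x|\ge0.45$. Therefore
$$(1-y)|f-x|\le(1-y)(1+3|y-f|)\,|\bar f-x|.$$
Let $\tilde y^{(i)}$ be $\tilde y$ with coordinate $i$ set to zero. This is the input both when entry $i$ is missing and when it is an observed zero. So on $\Omega$,
$$\hat{\mathbb E}(1-y)(\bar f-x)^2\le\frac1m\sum_i\mathbb E(1-x_i)\big(\bar f_i(\tilde y^{(i)})-x_i\big)^2+\varepsilon\le\mathcal E(f)+\varepsilon\le\Delta^2.$$
Cauchy–Schwarz gives $|\hat{\mathbb E}(1-y)(f-x)|\le C\Delta$. Since $|\hat{\mathbb E}(1-y)x-\nu|\le\varepsilon$, (13) implies (7).

Next, (7) gives
$$(1-1/N)R=J-(\mathcal L_S+R/N)\le\tfrac14+\tfrac2s-\nu+C\Delta\le\theta^2+C\Delta,$$
which bounds $R$. If $\lambda<\lambda_0$, comparison with the rescalings of $f^\circ$ gives
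$$\mathcal L_S(f)+R/N\le J(f)\le\nu-0.01+2/s.$$
Then (7) and $1/s\le\Delta$ force $\Delta\ge c_1$. $\square$

### D.7 Proof for Lemma B.4

**(a)** Consider a missing entry and condition on the mask. Only the $n_q$ observed entries in the same block and column depend on its sign $z_q$. Their two possible laws $P_\pm$ have Hellinger affinity $(1-4v)^{n_q/2}$. By Le Cam's inequality, the squared error of any estimator has mean at least
$$v\int\min(dP_+,dP_-)\ge\tfrac v2(1-4v)^{n_q}\ge\tfrac v2e^{-5vn_q}.$$
Since $\mathbb En_q\le2s/r$, Jensen's inequality gives the claim with $c_2=e^{-10}/2$.

**(b)** We have $\|\operatorname{Cov}\tilde y\|_2\le\zeta+2\zeta^2vm/r\le3\zeta^2vm/r$. Hence the event
$$A=\big\{\|W_1(\tilde y-\mathbb E\tilde y)\|^2\le48\zeta^2(vm/r)\|W_1\|_F^2\big\}$$
has probability at least $15/16$. Apply Lemma A.1 with $l=L$ and $k=r/(256L)$. On $A$, the vector $\bar f(\tilde y)$ lies within distance $\rho$ of one of at most $e^{r/256}$ fixed points $t^a$, where
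$$\rho^2\le Cvm\,(D(f)/r)^L.$$

Condition on $b$, and let $m_q$ be the number of missing entries in block $q$. For each $a$ and $q$, at least one value $\tau_q^a$ of $z_q$ makes the squared error of $t^a$ on these entries at least $vm_q$. Thus, for every $a$,
$$\sum_{i:b_i=0}(x_i-t_i^a)^2\ge Z:=\min_{a'}\frac v2\sum_qm_q(1+\tau_q^{a'}z_q).$$
We have $\mathbb E\sum_qm_q\ge m/2$ and $\sum_qm_q^2\le2m^2/r$. The maximal inequality for Rademacher sums gives
$$\mathbb EZ\ge\tfrac v2(m/2-m/8)=3vm/16.$$
Since $Z\le vm$, it follows that $\mathbb E[Z1_A]\ge vm/8$.

On $A$, the squared error of $\bar f$ on the missing entries is at least $Z/2-\rho^2$. Therefore $m\,\mathcal E(f)\ge vm/16-\rho^2\ge vm/32$ when $c_3$ is small enough. $\square$
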